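# Lossless Reductions from Hyperbolic to Euclidean Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Charikar turned a black-box $c$-approximate Euclidean nearest neighbor oracle into a $\sqrt w\,c$-approximate hyperbolic one. Their number of oracle calls is unbounded as $w\to1$ or as the query moves away from the data. We remove both the loss and the dependence on distance. For $n$ points in $d$-dimensional hyperbolic space and any fixed $c>1$, we obtain factor exactly $c$ with $O(\log nd)$ calls to oracles that hold $4n$ points of $\mathbb R^d$ in total. The answer also has additive error at most $2.1\ln c$. Any fixed factor above $c$ needs only $O(1)$ calls. For $c=1+\epsilon$ close to $1$, a second reduction obtains factor exactly $c$ with $O(\log^3(nd/\epsilon))$ calls and near-linear space.

## 1 Introduction

We consider approximate nearest neighbor search in hyperbolic space. A dataset must be preprocessed so that, for any query, we can report a data point whose distance is close to the smallest possible distance $D$. The problem arises when hierarchical data are represented by hyperbolic embeddings [NK17]. Euclidean search is much better developed, so we would like to use it as a black box.

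Wu and Charikar [WC20] introduced this approach. Their Spherical-Shell algorithm cuts the Poincaré ball into shells of multiplicative width $w>1$ and searches the shells with a $c$-approximate Euclidean oracle. Their Theorem 3 guarantees factor $\sqrt w\,c$. The number of shells searched can be of order $1+D/\log w$. So the guarantee never matches that of the oracle, and a distant query may need a separate call for every data point. They also show that their other two algorithms can be arbitrarily inaccurate when the oracle is approximate.

We show that the oracle's own factor can be kept, in the same dimension and with linear space, using a number of calls that does not depend on the positions of the data or the query. Our main result is Theorem 2. As a consequence, the known time–space tradeoff for high-dimensional Euclidean search holds for arbitrary hyperbolic datasets.

## 2 Related Work

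The closest work is [WC20], from which we take the oracle model, the use of shells, and the recentering of hyperbolic balls. Exact oracles are easier to use. Hyperbolic Voronoi diagrams are power diagrams [NN10], so one exact call in dimension $d+1$ suffices. That transformation does not preserve approximation factors.

In high dimensions, Deng, Gao, Lu, Luo and Xin [DGL+26] give locality sensitive hashing with query exponent $1.59/c$. Graph search has been analyzed for uniformly distributed data [PBB+22]. In low dimensions there are structures with additive error [KL06, PV24] and dynamic structures with factor $1+\epsilon$ [KW24, KW26], all with costs exponential in $d$.

Hyperbolic search is a special case of multiplicatively weighted Euclidean search, which has efficient solutions in fixed dimension [HK13, AAFM19]. We do not claim to improve those bounds. A black-box reduction from weighted to unweighted *farthest* neighbors appears in [AEW06].

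We borrow three other tools. Coarse search by one random projection is used in [HIM12]. Nets that remember their heaviest point are used in [GSW23]. Padding with a square-root coordinate is standard in inner product search [BFG+14].

## 3 Problem formulation and approach overview

Let $P$ be a set of $n\ge2$ points in $\mathbb H^d$, $d\ge2$. For a query $q$, let $p^*$ be a nearest neighbor and let $D=d_H(q,p^*)$. We work on a real RAM with floors and logarithms. Throughout,
$$c=1+\epsilon>1,\qquad \alpha=1-c^{-2}=\Theta(\min\{\epsilon,1\}).$$

### 3.1 Preliminaries

We use the half-space model $\{x\in\mathbb R^d:h(x)>0\}$, where the *height* $h(x)=\langle x,\mathbf e\rangle$ is the last coordinate. Converting a point from the Poincaré ball takes $O(d)$ time. With $S(t)=2\cosh t-2$, the distance is given by
$$s(p):=S(d_H(q,p))=\frac{\|p-q\|^2}{h(p)h(q)}.$$
Write $s^*=s(p^*)$. Scaling about the origin preserves hyperbolic distances and Euclidean approximation factors. When describing a query, we therefore choose the unit of length so that $h(q)=1$. Then $(h(p)-1)^2\le s(p)h(p)$, so
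$$s(p)\le1\ \Longrightarrow\ 0.38\le h(p)\le2.62.\tag{1}$$

**Lemma 1.** (i) If $s(p)\le\mu s^*$ with $\mu\ge1$, then $d_H(q,p)\le\min\{\sqrt\mu\,D,\ D+\ln\mu\}$.

(ii) If $s(p)\le\Phi(s^*)$, then $d_H(q,p)\le cD$, where
$$\Phi(\sigma)=c^2\sigma\Big(1+\frac{(c^2-1)\min\{\sigma,1\}}{15}\Big).$$

*Proof.* The series $S(t)=2\sum_{k\ge1}t^{2k}/(2k)!$ gives $S(\sqrt\mu\,t)\ge\mu S(t)$. The formula $S(t)=e^t(1-e^{-t})^2$ gives $S(t+\ln\mu)\ge\mu S(t)$. This proves (i).

The series also gives $S(ct)-c^2S(t)\ge c^2(c^2-1)(S(t)-t^2)$. For $t\le1$ we have $S(t)\le1.09t^2$, so $S(t)-t^2\ge t^4/12\ge S(t)^2/15$. For $t\ge1$ we have $S(t)\ge13t^2/12$, so $S(t)-t^2\ge S(t)/13$. Hence $S(cD)\ge\Phi(s^*)$. ∎

A uniformly random unit vector $g$ satisfies the standard estimate
$$\Pr\big[\,|\langle x,g\rangle|<t\|x\|\,\big]\le t\sqrt d.\tag{2}$$
Put $K_0=n^3\sqrt d$. Call a unit vector $g$ *separating* if $|\langle p-p',g\rangle|\ge\|p-p'\|/K_0$ for all $p,p'\in P$. By (2) and a union bound, a random $g$ is separating with probability at least $1-1/n$.

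### 3.2 Overall approach

**Definition 1 (Euclidean oracle).** An oracle is built on a finite set $X\subset\mathbb R^k$. A call at $z\in\mathbb R^k$ returns some $x\in X$ with $\|x-z\|\le c\min_{x'\in X}\|x'-z\|$. The choice among valid answers may be adversarial.

One call detects whether $q\in P$, so we assume $q\notin P$.

*Our first idea is that data points far from the query can be handled in advance.* They look almost the same from $q$ as from a data point near $q$. One stored link per data point accounts for all of them, and the remaining candidates lie in few shells.

*Our second idea is that stretching the data in one direction makes the oracle slightly more accurate.* The gain appears when we guess the displacement of the nearest neighbor in that direction. Together with the slack in Lemma 1(ii), it pays for the distortion of the model.

We give three algorithms:

- *Linked-Shell* has additive error $2.1\ln c$, with a number of calls that depends only on $c$.
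- *Stretched-Search* also has factor exactly $c$, with $O(\log nd)$ calls for fixed $c$.
- *Lifted-Search* has both guarantees, with polylogarithmic dependence on $1/\epsilon$.

## 4 Searching a bounded number of shells

Let $Q$ be a set of at most $n$ points with positive weights $\omega$, and put $W_z(p)=\|p-z\|/\omega(p)$. For $\omega=\sqrt h$ we have $s=W_q^2$.

**Definition 2 (Links).** Let $N\ge2$, $1\le C\le2c$ and $L=4cN$. For $a\in Q$, let $U_N(a)=\{p\in Q:\omega(p)\ge L\omega(a)\}$. A system of *links of order $N$ and quality $C$* assigns to each $a$ with $U_N(a)\neq\emptyset$ a point $\pi(a)\in U_N(a)$ such that
$$W_a(\pi(a))\le C\min_{p\in U_N(a)}W_a(p).$$
The length of the link is $\lambda(a)=\|\pi(a)-a\|$. We set $\lambda(a)=\infty$ if $a$ has no link.

**Lemma 2.** Suppose $Q$ has links of order $N$ and quality $C$. We are given $z\notin Q$ and $a_0\in Q$ with $\ell:=\|a_0-z\|\le K\min_{p\in Q}\|p-z\|$. Put $A=12cN^2K$. In $O(d+\log n)$ time we can find $\hat p\in Q$ such that every minimizer $p^\circ$ of $W_z$ satisfies
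$$W_z(\hat p)\le C\Big(1+\frac4N\Big)W_z(p^\circ)\qquad\text{or}\qquad \omega(p^\circ)\in J:=\Big[\frac{\ell}{A\,W_z(\hat p)},\ \frac{A^2\ell}{W_z(\hat p)}\Big].$$

*Proof.* We first show that lengths grow geometrically along a chain of links. If $a'=\pi(a)$ and $a''=\pi(a')$, then $a''\in U_N(a)$, so
$$\|a''-a\|\ge\frac{\omega(a'')}{C\,\omega(a')}\lambda(a)\ge2N\lambda(a).$$
The triangle inequality gives $\lambda(a')\ge N\lambda(a)$.

Let $a$ be the first point of the chain $a_0,\pi(a_0),\dots$ with $\lambda(a)>N\ell$. Finding it is an ancestor search with monotone keys. Jump pointers [Mye83] support this in $O(\log n)$ time with $O(1)$ words per point.

The link entering $a$, if there is one, has length at most $\min\{N\ell,\lambda(a)/N\}$. All the links traversed sum to at most twice its length. Since $\ell<\lambda(a)/N$,
$$\|a-z\|\le\min\{3N\ell,\ 3\lambda(a)/N\}.\tag{3}$$
Let $\hat p$ be the better under $W_z$ of $a$ and, if it exists, $\pi(a)$. Write $r=\|p^\circ-z\|\ge\ell/K$ and $W^\circ=W_z(p^\circ)$.

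If $p^\circ\notin U_N(a)$, then $\omega(a)>\omega(p^\circ)/L$, and (3) gives
$$W_z(a)\le(3NL\ell/r)\,W^\circ.$$
If $p^\circ\in U_N(a)$, the two bounds in (3) give
$$W_z(\pi(a))\le\Big(1+\frac3N\Big)W_a(\pi(a))\le C\Big(1+\frac3N\Big)W_a(p^\circ)\le C\Big(1+\frac3N\Big)\Big(1+\frac{3N\ell}r\Big)W^\circ.$$

When $r\ge3NL\ell$, both coefficients are at most $C(1+3/N)(1+1/L)\le C(1+4/N)$. This is the first alternative.

Otherwise $\ell/A\le r\le A\ell$. Since $\ell/r\le K$, the two coefficients are at most $3NLK=A$ and $5c(1+3NK)\le A$. Hence $W_z(\hat p)/A\le W^\circ\le W_z(\hat p)$, and $\omega(p^\circ)=r/W^\circ\in J$. ∎

Now put $b=1+\alpha/100$ and $N=1000/\alpha$. Let $\omega(p)$ be $\sqrt{h(p)}$ rounded down to an integer power of $b$. A *shell* is the set of all data points with a given weight. We build one oracle on $P$ and one on each nonempty shell, and keep the shells sorted. We also store links of order $N$ and quality $c(1+4/N)$. Brute force finds such links in $O(n^2d)$ time, and Appendix A finds them with a near-linear number of calls.

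**Algorithm 1: Linked-Shell**

1. Call the oracle on $P$ at $q$. Let $a_0$ be the answer and $\ell=\|a_0-q\|$.
2. Compute $\hat p$ and $J$ by Lemma 2, with $z=q$ and $K=c$.
3. Call the oracle at $q$ on every nonempty shell whose weight is in $J$.
4. Return the point seen that minimizes $s$.

**Theorem 1.** Linked-Shell uses oracles on $2n$ points in total and makes $O(\alpha^{-1}\log(c/\alpha))$ calls. Its answer $p$ satisfies
$$s(p)\le c^2(1+\alpha/20)\,s^*.\tag{4}$$
Any point satisfying (4) has $d_H(q,p)\le D+2.1\ln c$. If $s^*\ge c^{-2}$, it also has $d_H(q,p)\le cD$.

*Proof.* The interval $J$ contains at most $1+3\log_b(12c^2N^2)$ weights, which gives the number of calls.

In the first alternative of Lemma 2, $\hat p$ minimizes $W_q$ within a factor $c(1+4/N)^2\le cb$. In the second, the call on the shell of $p^\circ$ minimizes $W_q$ within a factor $c$. So some point $p$ seen has
$$s(p)\le W_q(p)^2\le c^2b^2W_q(p^*)^2\le c^2b^4s^*\le c^2(1+\alpha/20)s^*.$$
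The additive bound follows from Lemma 1(i) and $\alpha\le2\ln c$. If $s^*\ge c^{-2}$, then $\Phi(s^*)\ge c^2(1+\alpha/15)s^*$, and Lemma 1(ii) applies. ∎

## 5 Lossless search using stretched oracles

The slack in Lemma 1(ii) vanishes as $D\to0$, so shells of a fixed width do not suffice for small distances.

For a unit vector $g$, let $M_g(x)=x+3\langle x,g\rangle g$ be the map that stretches direction $g$ by a factor $4$. Put $u_g(p)=\langle p-q,g\rangle$. A *probe* $(g,v)$ calls an oracle built on $M_g(P)$ at the point $M_g(q+\frac{15}{16}vg)$. The squared distance that this oracle sees for $p$ is
$$G(p)=\|p-q\|^2-u_g(p)^2+16\big(u_g(p)-\tfrac{15}{16}v\big)^2=\|p-q\|^2+15\,(u_g(p)-v)^2-\tfrac{15}{16}v^2.\tag{5}$$
The answer minimizes $G$ within a factor $c^2$. The negative last term is the source of the gain.

We take the offsets $v$ from a grid. Let $V(x_0,x_1)$ consist of $0$ and all numbers $\pm x_0(1+\sqrt\alpha/8)^k$, $k=0,1,\dots$, of absolute value at most $x_1$. It has $O(\alpha^{-1/2}\log(2x_1/x_0))$ elements. Rounding $x\in[-x_1,x_1]$ toward zero gives a grid value $v$ with
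$$|x-v|\le\sqrt\alpha\,|v|/8\ \text{ if }|x|\ge x_0,\qquad v=0\ \text{ otherwise.}\tag{6}$$

The algorithm has parameters $\beta,\gamma\in(0,1)$ and a unit vector $g$. Put $\tau=(\gamma/8c)^2$. In addition to the structures of Section 4, we build oracles on $M_{\mathbf e}(P)$ and $M_g(P)$, and we sort $P$ along $g$.

**Algorithm 2: Stretched-Search**

1. Run Linked-Shell, keeping $a_0$ and $\ell$.
2. Probe $(\mathbf e,v)$ for every $v\in V(\sqrt\alpha\,\tau/90,\ 2)$.
3. Probe $(g,v)$ for every $v\in V(\beta\ell/c,\ \ell)$.
4. Find the data point minimizing $|u_g|$ by binary search.
5. Return the point seen that minimizes $s$.

**Theorem 2 (Main theorem).** Let $c>1$ and $0<\delta<1$. With suitable parameters, Stretched-Search makes
$$O\big(\alpha^{-1}\log(c/\alpha)+\alpha^{-1/2}\log Z\big)$$
oracle calls and gives any one of the following guarantees for its answer $p$:

- (a) $d_H(q,p)\le cD$ for all queries, with $Z=nd$;
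- (b) $d_H(q,p)\le cD$ with probability at least $1-\delta$ for each fixed query, with $Z=d/\delta$;
- (c) $d_H(q,p)\le(1+\delta)cD$ for all queries, with $Z=1/\delta$.

In each case $d_H(q,p)\le D+2.1\ln c$. The oracles hold at most $4n$ points of $\mathbb R^d$ in total. Beyond the data and the oracles, the algorithm uses $O(n)$ words of space and $O(d+\log n)$ time per call.

Preprocessing builds the oracles and makes $O(n\alpha^{-1}\log(ndc/\alpha))$ calls. It succeeds with probability at least $1-1/n$, and success can be certified in $O(n^2d)$ time.

*Proof.* Let $p_E$ be a Euclidean nearest neighbor of $q$ and let $r=\|p_E-q\|$, so that $r\le\ell\le cr$. We prove two claims and then choose the parameters.

**Claim A.** *If $\tau\le s^*\le c^{-2}$, Step 2 finds a point with $s(p)\le\Phi(s^*)$.*

Write $\sigma=s^*$ and $u(p)=u_{\mathbf e}(p)=h(p)-1$. Let $x=u(p^*)+\sigma/30$. By (1), $-0.62\le x\le2$. Round $x$ toward zero to a grid value $v$, and put $\xi=x-v$. Then $1+v\ge1/3$, and (6) gives
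$$\xi^2\le\alpha v^2/64+\alpha\sigma^2/8100.\tag{7}$$
We have $\|p-q\|^2=s(p)(1+u(p))$. Completing the square gives, for all $t$ and $u$,
$$t(1+u)+15(u-v)^2=t(1+v)-\frac{t^2}{60}+15\Big(u-v+\frac t{30}\Big)^2.$$

Let $T=\Phi(\sigma)$, and suppose that the answer $p$ to the probe $(\mathbf e,v)$ has $s(p)>T$. Since $1+u(p)>0$, this identity and (5) give
$$G(p)>T(1+v)-\frac{T^2}{60}-\frac{15}{16}v^2,\qquad G(p^*)=\sigma(1+v)-\frac{\sigma^2}{60}+15\xi^2-\frac{15}{16}v^2.$$
Therefore
$$G(p)-c^2G(p^*)>(T-c^2\sigma)(1+v)-\frac{T^2-c^2\sigma^2}{60}+\frac{15}{16}(c^2-1)v^2-15c^2\xi^2.\tag{8}$$

Put $E=c^2(c^2-1)\sigma^2$. Write $T=c^2\sigma(1+\eta)$, where $\eta=(c^2-1)\sigma/15\le\alpha/15$. Using $c^2\alpha=c^2-1$ and (7), we obtain
$$T-c^2\sigma=\frac E{15},\qquad T^2-c^2\sigma^2\le c^2\sigma^2(c^2-1+3c^2\eta)\le\frac{6E}5,$$
$$15c^2\xi^2\le\frac{15}{64}(c^2-1)v^2+\frac E{540}.$$
So the right side of (8) is at least $E(\frac1{45}-\frac1{50}-\frac1{540})>0$. This contradicts the oracle's guarantee and proves Claim A.

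**Claim B.** *If $|u_g(p_E)|\ge\beta r$, Step 3 finds a point with $\|p-q\|^2\le c^2(1-\alpha\beta^2/2)\,r^2$.*

Here $\beta\ell/c\le|u_g(p_E)|\le\ell$. By (6), some grid value $v$ has $|u_g(p_E)-v|\le\sqrt\alpha\,|v|/8$, and hence $|v|\ge\frac89\beta r$. By (5), the answer $p$ to this probe satisfies
$$\|p-q\|^2-\tfrac{15}{16}v^2\le G(p)\le c^2G(p_E)\le c^2\big(r^2+\tfrac{15}{64}\alpha v^2-\tfrac{15}{16}v^2\big).$$
Thus $\|p-q\|^2\le c^2(r^2-\frac{45}{64}\alpha v^2)\le c^2(1-\frac59\alpha\beta^2)r^2$, which proves Claim B.

**Choice of parameters.** Theorem 1 gives the additive bound for all queries, and factor $c$ when $s^*\ge c^{-2}$. Claim A and Lemma 1(ii) give factor $c$ when $\tau\le s^*\le c^{-2}$.

It remains to treat $s^*<\tau$. By (1), $r\le\|p^*-q\|\le2\sqrt\tau=\gamma/(4c)$. If $\|p-q\|\le cr$, then $h(p)$ and $h(p^*)$ both lie in $[1-\gamma/4,1+\gamma/4]$, so $h(p^*)/h(p)\le1+\gamma$. Hence, for $\mu\le1$,
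$$\|p-q\|^2\le c^2\mu r^2\ \Longrightarrow\ s(p)\le c^2\mu(1+\gamma)s^*.\tag{9}$$

For (c), take $\gamma=\delta$ and omit Steps 3 and 4. Apply (9) to $a_0$ with $\mu=1$, and then Lemma 1(i).

For (a) and (b), take $\gamma=\alpha\beta^2/2$. By (9) and Lemma 1(i), it suffices to find a point with $\|p-q\|^2\le c^2(1-\gamma)r^2$. Claim B provides one whenever $|u_g(p_E)|\ge\beta r$.

For (b), let $g$ be uniformly random and $\beta=\delta/\sqrt d$. By (2), this condition holds with probability at least $1-\delta$.

For (a), let $g$ be separating and $\beta=\alpha/(10K_0)$. Suppose $|u_g(p_E)|<\beta r$. The point $p$ from Step 4 then has $|\langle p-p_E,g\rangle|\le2\beta r$, so $\|p-p_E\|\le\alpha r/5$. It is the point we need, because
$$(1+\alpha/5)^2\le1+\alpha/2\le\frac{1-\gamma}{1-\alpha}=c^2(1-\gamma).$$

In every case the grids have $O(\alpha^{-1/2}\log(cZ/\alpha))$ elements, which gives the number of calls. The oracles are built on $P$, its shells, $M_{\mathbf e}(P)$ and $M_g(P)$. The preprocessing bound is Lemma 5 in Appendix A. Preprocessing can fail only if a random direction is not separating, and this can be checked pair by pair. ∎

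Local flatness gives a converse, by the scaling argument also used in [DGL+26]. It shows that a reduction with a fixed factor below $c$ would improve every Euclidean oracle.

**Lemma 3.** For any $c'>c$, Euclidean $c'$-approximate search in $\mathbb R^d$ reduces to one $c$-approximate query in $\mathbb H^d$.

*Proof.* Let the dataset have diameter $\Delta$, and fix a data point $p_1$. If $\|q-p_1\|\ge c\Delta/(c-1)$, then $p_1$ is a valid answer. All other queries lie, with the data, in a fixed ball. Translate this ball to a large height $H$. On the ball, $H\,d_H(x,y)/\|x-y\|\to1$ uniformly as $H\to\infty$, so the distortion is eventually below $c'/c$. ∎

## 6 Lossless search with very accurate oracles

For small $\epsilon$, Theorem 2 makes about $\epsilon^{-1}\log(1/\epsilon)$ calls. One extra coordinate lets us cancel the term $15(u_g(p)-v)^2$ in (5), so that much coarser guesses suffice.

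**Lemma 4 (Lifting).** Let $g$ be a unit vector, let $\kappa>0$, and suppose $|\langle p,g\rangle-m|\le t$ for all $p\in Q$. There are maps $\phi:Q\to\mathbb R^{d+1}$ and $\psi:\mathbb R^d\to\mathbb R^{d+1}$ with
$$\|\phi(p)-\psi(z)\|^2=\|p-z\|^2+\kappa t^2-\frac\kappa{1+\kappa}\big(\langle z,g\rangle-m\big)^2.$$

*Proof.* Write $p=p_\perp+(m+x)g$ and $z=z_\perp+(m+y)g$ with $p_\perp,z_\perp\in g^\perp$. Take
$$\phi(p)=\big(p_\perp,\ \sqrt{1+\kappa}\,x,\ \sqrt{\kappa(t^2-x^2)}\big),\qquad\psi(z)=\big(z_\perp,\ y/\sqrt{1+\kappa},\ 0\big),$$
and expand. ∎

We combine this with the recentering of [WC20]. Take $g=\mathbf e$ and $m>t$. A *$\Lambda$-call* queries an oracle on $\phi(Q)$ at $\psi(q+\frac\Lambda2\mathbf e)$. Since
$$\|p-q-\tfrac\Lambda2\mathbf e\|^2=h(p)(s(p)-\Lambda)+\Lambda+\Lambda^2/4,$$
the oracle sees the squared distance $h(p)(s(p)-\Lambda)+R$, where
$$R=\Lambda m+\frac{\Lambda^2}{4\kappa}+\kappa t^2-\frac\kappa{1+\kappa}\Big(m-1+\frac\Lambda{2\kappa}\Big)^2.\tag{10}$$
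If some point of $Q$ has $s\le\Lambda$, its squared distance is at most $R$. In that case the answer $p$ satisfies
$$s(p)\le\Lambda+(c^2-1)\frac{R}{m-t}.\tag{11}$$

We choose $\Lambda$ by bisection. Suppose a test succeeds for all $\Lambda\in[\sigma,\Lambda_1]$, where $\sigma\in[\Lambda_0,\Lambda_1]$ is unknown. Bisection maintains a successful upper endpoint and a lower endpoint at most $\sigma$. It therefore finds a successful $\Lambda\le(1+\theta)\sigma$ in $O(\log(2\Lambda_1/(\theta\Lambda_0)))$ tests, whatever the test does below $\sigma$.

*Lifted-Search* is Algorithm 2 with the parameters of Theorem 2(a), and with Steps 1–3 implemented by lifted oracles as in the following proof.

**Theorem 3.** Let $c=1+\epsilon\le2$. Lifted-Search returns a point with $d_H(q,p)\le\min\{cD,\ D+2.1\ln c\}$ for every query, using $O(\log^3(nd/\epsilon))$ calls. Its oracles hold $O(n\log(n/\epsilon))$ points in total, in dimension at most $d+1$.

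*Proof.* The proof of Theorem 2(a) uses Steps 1–3 only through (4), Claim A and Claim B. We establish these three guarantees. Put $\zeta=10^{-4}$, and note that $\epsilon\le4\alpha/3$.

**Step 1.** Partition $P$ into coarse shells of the form $B=\{p:(1-\zeta)m\le h(p)<(1+\zeta)m\}$. Build oracles on $P$ and on each coarse shell. Compute by brute force links of order $4/\epsilon$ and quality $1$ for $\omega=\sqrt h$.

After one call on $P$, Lemma 2 gives a point $\hat p$ and $O(\log(2/\epsilon))$ coarse shells. Either $s(\hat p)\le c^2s^*$, or one of these shells contains $p^*$. We search each of them using nets.

For a coarse shell $B$, define nested sets $B_j$, $j\in\mathbb Z$. If $2^j$ is below all distances in $B$, let $B_j=B$. Otherwise scan $B_{j-1}$ by decreasing height. Keep a point if it is farther than $2^j$ from all points kept so far, and otherwise assign it to a kept point within distance $2^j$. Following assignments gives each $p\in B$ a representative $p^{(j)}\in B_j$ with
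$$h(p^{(j)})\ge h(p),\qquad\|p^{(j)}-p\|\le2^{j+1}.$$
The representative can be found by ancestor search.

Let $k=\lceil\log_2(1000/\epsilon)\rceil$. Let $X_j$ consist of the points of $B_j$ that have another point of $B_j$ within distance $2^{j+k+3}$. Choose such a neighbor for each point of $X_j\cap B_{j+k+4}$. Points of $B_{j+k+4}$ are more than $2^{j+k+4}$ apart, so these neighbors are distinct and lie outside $B_{j+k+4}$. Thus $|X_j|\le2|B_j\setminus B_{j+k+4}|$, and $\sum_j|X_j|\le2(k+4)|B|$. Build an oracle on the lift of each nonempty $X_j$, with $g=\mathbf e$, $t=\zeta m$ and $\kappa=4^{j+k}/(\zeta m^2)$.

To search $B$, call its oracle at $q$ and obtain a point $a$ at distance $\ell_B$. Choose $j$ with $2^{j+k}\le\ell_B<2^{j+k+1}$, in the units used for preprocessing.

Suppose $p^*\in B$, and let $p'$ be its representative in $B_j$. Then $\ell_B/2\le\|p^*-q\|\le1.001\ell_B$, so $\|p'-p^*\|\le\epsilon\|p^*-q\|/250$. It follows that
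$$s(p')\le(1+\epsilon/100)s^*,\qquad s(p')\in I:=\Big[\frac{\ell_B^2}{5m},\frac{2\ell_B^2}m\Big],\qquad\|p'-a^{(j)}\|\le3\ell_B.$$
So either $p'=a^{(j)}$, which we include as a candidate, or $p'\in X_j$.

Consider the second case. We have $\ell_B^2/4\le\kappa\zeta m^2\le\ell_B^2$, so $x:=\Lambda/(\kappa\zeta m)$ lies in $[1/5,8]$ for all $\Lambda\in I$. By (10),
$$R\le\Lambda m\,(1+\zeta x/4+\zeta/x)\le1.001\,\Lambda(m-t).$$
Declare a $\Lambda$-call on $X_j$ successful if it returns a point with $s(p)\le c^2\Lambda(1+\alpha/1000)$. By (11), it succeeds whenever $\Lambda\in I$ and $\Lambda\ge s(p')$. Bisection on $I$ with $\theta=\alpha/1000$ therefore finds a point with
$$s(p)\le c^2(1+\alpha/1000)^2(1+\epsilon/100)s^*.$$
This implies (4). The step makes $O(\log^2(2/\epsilon))$ calls.

**Step 2.** Build a balanced binary tree on $P$ sorted along $\mathbf e$, and another on $P$ sorted along $g$. At each node, build an oracle on the lift of its points in that direction. Use $\kappa=100$ and the smallest valid interval $[m-t,m+t]$. These oracles hold $O(n\log n)$ points. The points whose projections lie in a given interval form a union of $O(\log n)$ nodes.

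To test $\Lambda\in[\tau,1]$, cover the heights $[1/3,3]$ by $O(\log(2/\Lambda))$ subintervals $Y$ with
$$|Y|\le\zeta\max\{\Lambda,\ \operatorname{dist}(Y,\,1-\Lambda/200)\}.$$
Make a $\Lambda$-call at each of the corresponding nodes. For such a node put $v=m-1+\Lambda/200$. Then $t\le\zeta\max\{\Lambda,|v|\}$, and (10) gives
$$R-\Lambda(m-t)=\Lambda t+100t^2+\frac{\Lambda^2}{400}-\frac{100}{101}v^2\le\frac{\Lambda^2}{200}.$$
Declare success if some answer has $s(p)\le c^2\Lambda(1+(c^2-1)\Lambda/50)$. By (1), (11) and $m-t\ge1/3$, the test succeeds whenever $\Lambda\ge s^*$.

Bisect on $[\tau,1]$ with $\theta=\alpha\tau/100$. Suppose $\tau\le s^*\le c^{-2}$, and put $y=(c^2-1)s^*\le1$. Then $\theta\le y/100$, and we obtain a point with
$$s(p)\le c^2s^*(1+y/100)(1+y/49)\le\Phi(s^*).$$
This is Claim A. The step makes $O(\log n\cdot\log^2(1/(\alpha\tau)))=O(\log^3(nd/\epsilon))$ calls.

**Step 3.** Cover $\{u:\beta\ell/c\le|u|\le\ell\}$ by $O(\log(2/\beta))$ intervals $Y$ with $|Y|\le\zeta\operatorname{dist}(Y,0)$. Split each set $\{p:u_g(p)\in Y\}$ into nodes of the second tree, and call each node at $\psi(q)$.

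Suppose $|u_g(p_E)|\ge\beta r$, so that one of these nodes contains $p_E$. For that node put $v=m-\langle q,g\rangle$, so that $t\le\zeta|v|$. By Lemma 4, the oracle sees $\|p-q\|^2-\Gamma$, where
$$\Gamma=\tfrac{100}{101}v^2-100t^2\ge u_g(p_E)^2/2.$$
Its answer has $\|p-q\|^2\le c^2(r^2-\alpha\Gamma)$, which gives Claim B. The step makes $O(\log^2(nd/\epsilon))$ calls. ∎

## 7 Application to high-dimensional search

Fix $c>1$ and $\rho_q,\rho_u\ge0$ with
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}.\tag{12}$$
Andoni, Laarhoven, Razenshteyn and Waingarten [ALRW17] solve Euclidean $c$-approximate *near* neighbor search, at a fixed radius and with constant success probability. Their structure has space $n^{1+\rho_u+o(1)}+O(dn)$ and query time $n^{\rho_q+o(1)}+dn^{o(1)}$. By [HIM12], nearest neighbor search reduces to this problem with polylogarithmic overhead and an arbitrarily small fixed loss in $c$.

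**Corollary 1.** Assume (12) and fix $\nu>0$. Any $n$ points of $\mathbb H^d$ can be stored in space $O(dn^{1+\rho_u+\nu})$ so that a query takes time $O(dn^{\rho_q+\nu})$. For each query, with probability $1-O(1/n)$, the answer is within distance $\min\{cD,\ D+2.1\ln c\}$.

*Proof.* By continuity of (12), the cited results give a Euclidean oracle with some factor $c_0<c$ and exponents $\rho_q+\nu/2$ and $\rho_u+\nu/2$. Apply Theorem 2(c) to this oracle, with $(1+\delta)c_0\le c$.

For fixed $P$ and $q$, all possible calls belong to a fixed list of size $O(n^2)$. The list consists of the call on $P$, the probes of Step 2, and the calls on a shell at $q$ or at a data point. Taking the best answer from $O(\log n)$ independent copies of each oracle makes all these calls valid with probability $1-1/n$. ∎

In particular, we may take $\rho_q=\rho_u=1/(2c^2-1)$. At $c=2$ this is $1/7$, compared with $0.795$ for the data-independent hashing of [DGL+26]. Any fixed additive error is also attainable with query time sublinear in $n$, in every dimension. For queries with $D\le n^{o(1)}$, these exponents can also be derived by combining [WC20] with [ALRW17]. Corollary 1 needs no bound on $D$.

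## 8 Conclusion

A Euclidean oracle solves hyperbolic nearest neighbor search with its own approximation factor, linear space and logarithmically many calls. If any fixed loss is allowed, the two problems reduce to each other with a constant number of calls. Our structures are static, and we have not optimized their constants or tested them experimentally. We do not know whether factor exactly $c$ is possible with linear space and a number of calls depending only on $c$.

## Appendix A. Details for computing the links

**Lemma 5.** Given a separating direction $g$ and the shell oracles, the links used by Linked-Shell can be computed with $O(n\alpha^{-1}\log(ndc/\alpha))$ calls. The additional time is $O(d+\log n)$ times this bound.

*Proof.* Put $N'=2nN$ and $C_i=c(1+4/N')^i$. Then
$$C_n\le c\exp(2/N)\le c(1+4/N)\le2c.$$
We first compute auxiliary links of order $N'$, processing the points by decreasing weight. We show by induction that the first $i$ points receive links of quality $C_{i-1}$. The first point needs no link.

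Let $a$ be point number $i+1$, and suppose $Q=U_{N'}(a)$ is nonempty. This set is a union of shells that have already been processed. It contains $U_{N'}(p)$ for every $p\in Q$, so it carries links of quality $C_{i-1}$.

The set $Q$ only grows as we proceed, so we can keep it in a search tree ordered along $g$. Let $a_0\in Q$ be nearest to $a$ in projection. Since $g$ is separating,
$$\|a_0-a\|\le K_0\min_{p\in Q}\|p-a\|.$$
Apply Lemma 2 with $z=a$ and $K=K_0$, and call at $a$ every shell of $Q$ whose weight lies in $J$. The best point found minimizes $W_a$ over $Q$ within a factor $\max\{c,\ C_{i-1}(1+4/N')\}=C_i$. We make it the link of $a$. This adds a leaf to the link forest, which jump pointers support in constant time.

In a second pass, repeat this search for every $a$ with $Q=U_N(a)$, using the completed auxiliary links. This gives links of order $N$ and quality $C_n\le c(1+4/N)$.

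There are at most $2n$ searches, and each makes at most $1+3\log_b(12cN'^2K_0)=O(\alpha^{-1}\log(ndc/\alpha))$ calls. ∎

## References

[AAFM19] A. Abdelkader, S. Arya, G. D. da Fonseca, D. M. Mount. Approximate nearest neighbor searching with non-Euclidean and weighted distances. SODA 2019. arXiv:2306.15621.

[AEW06] J. Augustine, D. Eppstein, K. A. Wortman. Approximate weighted farthest neighbors and minimum dilation stars. arXiv:cs/0602029.

[ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. SODA 2017.

[BFG+14] Y. Bachrach et al. Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. RecSys 2014.

[DGL+26] C. Deng, J. Gao, K. Lu, F. Luo, C. Xin. Locality sensitive hashing in hyperbolic space. SoCG 2026. arXiv:2603.19724.

[GSW23] L.-A. Gottlieb, T. Sharabi, R. Weiss. Weighted distance nearest neighbor condensing. arXiv:2310.15951.

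[HIM12] S. Har-Peled, P. Indyk, R. Motwani. Approximate nearest neighbor: towards removing the curse of dimensionality. Theory of Computing 8, 2012.

[HK13] S. Har-Peled, N. Kumar. Approximating minimization diagrams and generalized proximity search. FOCS 2013. arXiv:1304.0393.

[KL06] R. Krauthgamer, J. R. Lee. Algorithms on negatively curved spaces. FOCS 2006.

[KW24] S. Kisfaludi-Bak, G. van Wordragen. A quadtree, a Steiner spanner, and approximate nearest neighbours in hyperbolic space. SoCG 2024.

[KW26] S. Kisfaludi-Bak, G. van Wordragen. Near-optimal dynamic Steiner spanners for constant-curvature spaces. SoCG 2026. arXiv:2509.01443.

[Mye83] E. W. Myers. An applicative random-access stack. Information Processing Letters 17, 1983.

[NK17] M. Nickel, D. Kiela. Poincaré embeddings for learning hierarchical representations. NeurIPS 2017.

[NN10] F. Nielsen, R. Nock. Hyperbolic Voronoi diagrams made easy. ICCSA 2010. arXiv:0903.3287.

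[PBB+22] L. Prokhorenkova, D. Baranchuk, N. Bogachev, Y. Demidovich, A. Kolpakov. Graph-based nearest neighbor search in hyperbolic spaces. ICLR 2022.

[PV24] E. Park, A. Vigneron. Embeddings and near-neighbor searching with constant additive error for hyperbolic spaces. arXiv:2402.14604.

[WC20] X. Wu, M. Charikar. Nearest neighbor search for hyperbolic embeddings. arXiv:2009.00836.
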